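\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\calp}{{\cal P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{{\Large\bf Greedy Linear Optimization with Side Constraints\\
-- An Exponential Oracle Lower Bound, and Linear Programming
as Queue Scheduling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear program over a polymatroid is solved by a greedy algorithm,
and it remains strongly polynomial when bounds on the variables are
added. We show that the first property does not imply the second.
Our setting is a polytope described by an oracle, together with a
{\it greedy rule}: an optimization algorithm that is linear in the cost
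vector, and hence can be run with symbolic Lagrange multipliers.
We first construct polytopes in $\R^n$ that have a greedy rule of
$O(n^2)$ steps, and for which exact optimization under $n-1$ bounds
requires at least $2^n-1$ oracle calls. This holds for randomized
algorithms that know the rule and have unlimited computing power.
Hence, in this oracle model, the equivalence of optimization and
separation has no strongly polynomial version. The data are
exponentially long, as they must be.
For a fixed number $k$ of side constraints and a rule of $T$ steps, the
worst-case number of oracle calls is $T^{k+1}$ up to logarithmic
factors, so that multidimensional parametric search is nearly optimal.
We then turn to explicit data, and show that feasibility of an arbitrary
system of linear inequalities reduces, in strongly polynomial time, to
scheduling a single-server queue with feedback at minimum cost under
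bounds on the mean queue lengths.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many scheduling problems are linear programs (LP's) with exponentially
many constraints and a greedy solution. Under strong conservation laws
the performance region of a multiclass queue is the base of a
polymatroid; refer to Edmonds \cite{edmonds}, and Shanthikumar and Yao
\cite{sy}. Queues with feedback and bandit problems lead to extended
polymatroids, whose constraints have arbitrary positive coefficients.
There the optimal priority rule is found by an adaptive greedy
algorithm; refer to Klimov \cite{klimov}, and Bertsimas and Ni\~no-Mora
\cite{bnm}.

Lu and Yao \cite{luyao} ask what becomes of the greedy solution when
each job class must also meet a performance requirement, or ``side
constraint.'' They note that polynomial solvability follows from the
equivalence of optimization and separation, due to Gr\"otschel, Lov\'asz
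and Schrijver \cite{gls}, and they seek to replace this argument by an
algorithm whose effort depends only on the number of classes. For
polymatroids such algorithms exist. The problem amounts to $n$
submodular function minimizations, each of which is strongly polynomial
\cite{glsbook,iff,schrijver}. Systems beyond polymatroids are set aside
in \cite{luyao}.

The ellipsoid argument, however, uses nothing about the polymatroid
except that one can optimize over it. This raises a general question.
{\it Does a fast greedy algorithm always yield a strongly polynomial
algorithm for the problem with side constraints?}

There is good reason to ask. A greedy algorithm only adds and compares
costs and scales them by constants, so it can be run with the Lagrange
multipliers left as unknowns. This is the parametric search of Megiddo
\cite{meg79}, extended to several parameters by Norton, Plotkin and
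Tardos \cite{npt}, and by Cohen and Megiddo \cite{cm}. For fixed $k$, it
turns an algorithm of $T$ steps into one of $O(T^{k+1})$ steps for the
problem with $k$ side constraints, whatever the size of the numbers. The
question is whether $k$ can be removed from the exponent.

In this paper we show that it cannot, when the polytope is described by
an oracle. (The model is in Definition \ref{def:rule}.) The main result,
Theorem \ref{thm:main}, has the following consequences for exact
solution by deterministic or randomized algorithms.
\begin{itemize}
\item
There are polytopes in $\R^n$ with a greedy rule of $O(n^2)$ steps for
which the problem with side constraints $x_i\ge d_i$ requires $2^n-1$
oracle calls.
\item
For each fixed $k$, the worst case with $k$ side constraints requires
$\Omega((T/\log T)^{k+1})$ oracle calls. This matches parametric search
up to logarithmic factors, including Megiddo's original case $k=1$.
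\item
Neither direction of the equivalence of optimization and separation can
be made strongly polynomial by a method that works for all oracles. This
is so even if the given algorithm is linear and its code is available.
\end{itemize}

Let us place this among the known results. If the algorithm for
optimization or separation can only be called on numerical inputs, some
dependence on the size of the numbers is to be expected even in fixed
dimension. Refer to Nemirovski and Yudin \cite{ny}, and, for the
ellipsoid method, to Traub and Wo\'zniakowski \cite{tw}. Such arguments
do not apply to a linear algorithm whose code is available, since
parametric search then removes that dependence. On the positive side,
Frank and Tardos \cite{ft} remove the dependence on the objective when
the vertices have short encodings, and Dadush, V\'egh and Zambelli
\cite{dvz} give bounds in terms of a condition number of the
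constraints. Parametric search itself can be accelerated when the given
algorithm is parallel (Megiddo \cite{meg83}) or the problem is
decomposable (Chan \cite{chan}). We know of no earlier lower bound
showing that some extra assumption is needed.

The construction hides the optimal multipliers at the end of a long list
of records. Each record is locked by a key that is stored in the
preceding one. Some of the keys are also digits of the optimal
multipliers. What we call the {\it skipping} algorithm reads these keys
off the cost vector it is given, and so moves through the list in long
jumps. An algorithm that has to {\it find} the multipliers has no such
vector to read, and must visit every record. The jumps are those of a
skip list (Pugh \cite{pugh}). A line whose points are easy to verify but
hard to reach is used by Bitansky, Paneth and Rosen \cite{bpr}, and
layers hidden at decreasing scales are standard in oracle lower bounds
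\cite{ny,cgjs}. The new ingredient is to encode the keys in a convex
function so that a short linear algorithm evaluates it exactly,
everywhere.

Two limitations should be stated at the outset. The exponential bound
uses exponentially long numbers, which the ellipsoid method shows to be
unavoidable. Also, our polytopes are built for the purpose, and we have
not obtained the lower bound for extended polymatroids. For these we
prove a different statement, which involves no oracle. The problem of
\cite{luyao} is as hard as linear programming as soon as a job may
return to the server once (Theorem \ref{thm:queue}).

The paper proceeds as follows. In \S\ref{sec:prelim} we define the model
and recall parametric search. The polytopes are constructed in
\S\ref{sec:polytopes}. In \S\ref{sec:skip} we present the skipping
algorithm and prove the lower bound. Queues with feedback are treated in
\S\ref{sec:queue}.

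\section{Preliminaries}
\label{sec:prelim}

\subsection{Greedy Rules}

A polymatroid is described by the values $f(S)$ of a set function. An
extended polymatroid is described by coefficients $(A^S_i)_{i\in S}$ and
a right-hand side $b(S)$ for each set $S$. In both cases an algorithm
names a combinatorial object and receives some numbers. We take this as
the general model.

A {\it table} maps each address, a string of bits, to a list of rational
numbers, possibly empty. A {\it lookup}, or oracle call, returns the
list at one address. We consider classes of tables in which each table
determines a nonempty polytope $\calp\subset\R^n$.

\begin{defn}
\label{def:rule}
{\rm
A {\it linear algorithm} with input $c\in\R^n$ is a deterministic
algorithm that holds constants and affine forms in $c$. In one step it
may

\noindent (i) perform an arithmetic operation on constants;

\noindent (ii) add or subtract two forms, or multiply a form by a
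constant;

\noindent (iii) branch on the sign of a constant or of a form; or

\noindent (iv) make a lookup, whose answer is a list of constants.

\noindent
A {\it greedy rule} for a class of tables is a linear algorithm that,
for every table in the class and every $c$, outputs a vector of
constants $v\in\calp$ with $c\cdot v=\max_{x\in\calp}c\cdot x$.
}
\end{defn}

Edmonds' algorithm and the adaptive greedy algorithm are both of this
form. The problem with $k$ side constraints is
\begin{equation}
\label{lpside}
\max\{c\cdot x:\ x\in\calp,\ Ax\ge d\},
\end{equation}
where $c$, the $k\times n$ matrix $A$, and $d$ are given. An algorithm
for (\ref{lpside}) knows the class of tables and the code of its greedy
rule. It may look up any address. We charge it only for lookups, so the
lower bounds apply to its number of operations as well.

\subsection{Parametric Search}

The following is the bound of \cite{meg79,npt,cm}, stated for lookups.
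In this form it has a short proof, which we include.

\begin{thm}
\label{thm:upper}
{\rm
If a class of tables has a greedy rule of at most $T$ steps, then
(\ref{lpside}) can be solved with at most $T+T^2+\cdots+T^{k+1}$
lookups.
}
\end{thm}

\pf
For $W\subseteq\calp$ let
$G_W(z)=\sup_{x\in W}[c\cdot x+z\cdot(Ax-d)]$, and write $G=G_\calp$.
If $W$ is finite and nonempty, then by LP duality $\inf_{z\ge0}G_W(z)$
is the value of (\ref{lpside}) with $\calp$ replaced by the convex hull
of $W$. It therefore suffices to do the following for $Z=\R^k_+$: given
a nonempty polyhedron $Z$, find a finite nonempty $W\subseteq\calp$ with
$\inf_Z G_W=\inf_Z G$. We use induction on the dimension of $Z$.

Start with $W=\emptyset$ and $\mu=+\infty$. Throughout, let
$K=\{z\in Z: G_W(z)<\mu\}$. This set is convex and can only shrink.
Run the greedy rule on $c+A^{\top}z$, with $z$ unknown. Each branch asks
for the sign of an affine function $\ell(z)$. If this sign is constant
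on $Z$, follow it. Otherwise $Z'=Z\cap\{\ell=0\}$ is nonempty and has
lower dimension than $Z$. Solve the problem on $Z'$, add its answer to
$W$, and replace $\mu$ by $\min\{\mu,\inf_{Z'}G\}$. Now $K$ misses $Z'$,
so $\ell$ has a constant sign on $K$. If $K$ is empty, stop; otherwise
follow that sign.

If the rule reaches an output $v$, then $v$ is its output for every $z$
in the final $K$. Add $v$ to $W$, so that $G_W=G$ on that set. In either
case, on the rest of $Z$ we have $G_W\ge\mu\ge\inf_ZG$. Since
$G_W\le G$, the two infima agree. The number $L_j$ of lookups in
dimension at most $j$ satisfies $L_0\le T$ and $L_j\le T+TL_{j-1}$.
\eop

\section{The Polytopes: Construction and Optimal Value}
\label{sec:polytopes}

Fix integers $k\ge1$, $m\ge2$ and $H$ with $2\le H\le m^k$. Let
$$N=m(H-1),$$
and let $R$ be the least power of two with $R\ge 8N$. An instance is
specified by {\it keys} $a_1,\dots,a_N\in\{0,\dots,R-1\}$ and a sign
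$\theta\in\{-1,1\}$. Set $a_0=0$. Below, $\|\cdot\|$ is the maximum norm
on $\R^k$, and $e_j$ is the $j$-th unit vector.

There are $H$ {\it stages}, $t=0,\dots,H-1$. For $t\ge1$, let $j(t)$ be
the largest $j$ such that $m^{j-1}$ divides $t$. Since $t<m^k$, we have
$1\le j(t)\le k$. Define
\begin{equation}
\label{centers}
h_t=(8R)^{-t},\qquad
\xi^0=(1,\dots,1),\qquad
\xi^t=\xi^{t-1}+2a_{mt}h_t\,e_{j(t)},
\end{equation}
and let $B_t=\{z\in\R^k:\|z-\xi^t\|<h_t\}$. Thus stage $t$ writes the
key $a_{mt}$ as a digit of coordinate $j(t)$. Since
$2(R-1)h_t+h_t<2Rh_t=h_{t-1}/4$, we have
\begin{equation}
\label{nest}
z\in B_t\quad\Longrightarrow\quad \|z-\xi^{t-1}\|<h_{t-1}/4 .
\end{equation}
In particular, $B_0\supset B_1\supset\cdots\supset B_{H-1}$. The
{\it depth} of $z$ is the largest $t$ with $z\in B_t$, or $-1$ if
$z\notin B_0$.

Next, let $w_t=4^{-t}$. Let $r_t=h_t/2$ for $t<H-1$, and
$r_{H-1}=\theta h_{H-1}/2$. Define the convex functions
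\begin{equation}
\label{defg}
g_t(z)=w_t\left(\|z-\xi^t\|-r_t\right),\qquad
g(z)=\max_{0\le t<H}g_t(z).
\end{equation}
At any one point, only two of the $H$ stages matter.

\begin{lem}
\label{lem:two}
{\rm
If $z\in\R^k$ has depth $s$, then the maximum in (\ref{defg}) is
attained at $t=s$ or at $t=s+1$.
}
\end{lem}

\pf
For $t<s$ we have $z\in B_{t+1}$, and (\ref{nest}) gives
\begin{equation}
\label{early}
g_t(z)<w_t(h_t/4-h_t/2)=-w_th_t/4 .
\end{equation}

First, suppose $s=H-1$. Then $g_s(z)\ge-w_sh_s/2\ge-w_th_t/4$ for every
$t<s$, so the maximum is attained at $s$.

Next, suppose $s<H-1$. Let $D=\|z-\xi^{s+1}\|$, so that $D\ge h_{s+1}$.
Then
$$g_{s+1}(z)\ge w_{s+1}D/2>0,$$
which exceeds all the values in (\ref{early}). For $t>s+1$ we have
$\xi^t\in B_{s+2}$, and hence $\|\xi^t-\xi^{s+1}\|\le D/4$ by
(\ref{nest}). Also $|r_t|\le D/4$ and $w_t\le w_{s+1}/4$. Therefore
$$g_t(z)\le\frac{w_{s+1}}4\Bigl(D+\frac D4+\frac D4\Bigr)
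=\frac38\,w_{s+1}D<g_{s+1}(z).$$
\eop

We now turn $g$ into a polytope. Let $n=k+1$, index the coordinates by
$E=\{0,1,\dots,k\}$, and write $c(E)=\sum_{i\in E}c_i$. For a stage $t$,
an index $1\le i\le k$ and a sign $\sigma=\pm1$, let $v=v(t,i,\sigma)$
be the point with
\begin{equation}
\label{points}
v_0=2-w_t(\sigma\xi^t_i+r_t),\qquad v_i=2+\sigma w_t,\qquad
v_j=2\quad(j\ne0,i).
\end{equation}
These points are nonnegative, since $1\le\xi^t_i<5/4$ by (\ref{nest}).
Let $V$ be their convex hull, and
\begin{equation}
\label{defP}
\calp=\{x\ge0:\ x\le y\ \mbox{for some}\ y\in V\}.
\end{equation}
Like a polymatroid, $\calp$ is a down-closed polytope in the nonnegative
orthant. From (\ref{points}),
\begin{equation}
\label{value}
c\cdot v(t,i,\sigma)=2c(E)+w_t\left[\sigma(c_i-c_0\xi^t_i)-c_0r_t\right].
\end{equation}
Suppose $c_0>0$, and put $z=(c_1,\dots,c_k)/c_0$. The maximum of
(\ref{value}) over $i$ and $\sigma$ is then $2c(E)+c_0g_t(z)$. Hence,
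\begin{equation}
\label{support}
\max_{x\in\calp}c\cdot x=2c(E)+c_0\,g(z),\qquad c\ge0,\ c_0>0.
\end{equation}

The problem with side constraints is
\begin{equation}
\label{hard}
\max\{x_0:\ x\in\calp;\ x_i\ge2,\ i=1,\dots,k\}.
\end{equation}

\begin{lem}
\label{lem:opt}
{\rm
Let $\omega=w_{H-1}h_{H-1}/2$. The problem in (\ref{hard}) is feasible,
and its optimal value is $2-\theta\omega$. In particular,
$(2,\dots,2)\in\calp$ if and only if $\theta=-1$.
}
\end{lem}

\pf
The midpoint of $v(H-1,1,1)$ and $v(H-1,1,-1)$ is
$(2-\theta\omega,2,\dots,2)$, which is feasible. On the other hand, the
point $z^*=\xi^{H-1}\ge0$ has depth $H-1$, so $g(z^*)=-\theta\omega$ by
Lemma \ref{lem:two}. Apply (\ref{support}) with $c=(1,z^*)$. For every
feasible $x$,
$$x_0-2\ \le\ x_0-2+\sum_{i=1}^kz^*_i(x_i-2)\ \le\ g(z^*)=-\theta\omega .$$
The last assertion follows because $\calp$ is down-closed.
\eop

\section{The Skipping Algorithm}
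\label{sec:skip}

It remains to specify the table. Its addresses are the pairs $(p,a)$,
with $0\le p\le N$ and $0\le a<R$. The entry at $(p,a)$ is empty unless
$a=a_p$. The entry at $(p,a_p)$ is called {\it record $p$}, and it
contains
\begin{itemize}
\item the next key $a_{p+1}$, if $p<N$;
\item if $p=mt$, also the data of stage $t$: the values $\xi^t$, $h_t$,
$w_t$ and $r_t$, and the numbers $h_{t+m^{j-1}}$ for all $j\ge1$ with
$t+m^{j-1}<H$.
\end{itemize}
Note that a record $p<N$ is determined by $a_0,\dots,a_{p+1}$, and that
$\theta$ appears only in record $N$.

By Lemma \ref{lem:two}, optimizing over $\calp$ comes down to finding
the depth of $z$. The algorithm finds it one base-$m$ digit at a time.
To test whether $z\in B_t$, it supposes that this is so and reads the
key of stage $t$ from a digit of $z$. If the key does not fit, the
supposition was false.

\bigskip
\noindent{\bf The Skipping Algorithm}

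\medskip
\noindent{\bf Step 1. ({\it Initialization})}
Replace the negative components of $c$ by zero, and read record $0$.
If $c_0=0$, set $s=-1$ and go to Step 4. Otherwise write
$z=(c_1,\dots,c_k)/c_0$. If $z\notin B_0$, set $s=-1$ and go to Step 4.
If $z\in B_0$, set $s=0$.

\medskip
\noindent{\bf Step 2. ({\it Skipping})}
Make one pass for each $j=k,k-1,\dots,1$. In pass $j$, repeat the
following trial until it fails, but at most $m-1$ times.
\begin{itemize}
\item Let $t=s+m^{j-1}$. The trial fails if $t\ge H$.
\item By binary search, find the largest $a\in\{0,\dots,R-1\}$ with
\begin{equation}
\label{digit}
z_j>\xi^s_j+(2a-1)h_t ,
\end{equation}
taking $a=0$ if there is none.
\item Look up $(mt,a)$. The trial fails if the entry is empty, or if
$z\notin B_t$. Otherwise set $s=t$.
\end{itemize}

\noindent{\bf Step 3. ({\it Walking})}
If $s<H-1$, follow the keys from record $ms$ to record $m(s+1)$.

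\medskip
\noindent{\bf Step 4. ({\it Selection})}
Among the points $v(t,i,\sigma)$ of those stages $t\in\{s,s+1\}$ that
exist, choose one that maximizes (\ref{value}). Set to zero its
coordinates at which the original $c$ was negative, and output it.

\bigskip

The vector $z$ is never computed. Every test on $z$ is multiplied
through by $c_0>0$, and becomes a sign test on a linear form in $c$.
Hence the algorithm is linear in the sense of Definition
\ref{def:rule}.

\begin{thm}
\label{thm:skip}
{\rm
For every choice of the keys and of $\theta$, and every $c\in\R^n$, the
skipping algorithm outputs a maximizer of $c\cdot x$ over $\calp$.
}
\end{thm}

\pf
Since $\calp$ is down-closed and nonnegative, it suffices to treat
$c\ge0$. If $c_0=0$, then (\ref{value}) equals $2c(E)+\sigma w_tc_i$,
which is maximized at stage $0$. So let $c_0>0$, and let $s^*$ be the
depth of $z$. By Lemma \ref{lem:two} and (\ref{support}), we only need
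to show that $s=s^*$ in Step 4. This is clear when $s^*=-1$, so assume
$s^*\ge0$.

We claim that at the start of pass $j$,
\begin{equation}
\label{inv}
m^j\ \mbox{divides}\ s,\qquad s\le s^*<s+m^j ,
\end{equation}
and record $ms$ has been read. This holds for $j=k$, since $s=0$ and
$H\le m^k$.

Consider a trial in pass $j$ with $t<H$. The number $t$ exceeds a
multiple of $m^j$ by $im^{j-1}$, for some $1\le i\le m-1$. Hence
$j(t)=j$. No integer strictly between $s$ and $t$ is divisible by
$m^{j-1}$, so no stage between them changes coordinate $j$. Therefore
$$\xi^t_j=\xi^s_j+2a_{mt}h_t .$$
If $z\in B_t$, it follows that
$$(2a_{mt}-1)h_t<z_j-\xi^s_j<(2a_{mt}+1)h_t .$$
The search in (\ref{digit}) then returns $a=a_{mt}$, record $mt$ is
read, and the trial succeeds. If $z\notin B_t$, the trial fails whatever
the lookup returns. Thus a trial succeeds exactly when $t\le s^*$.

Consequently, pass $j$ ends with $s$ equal to the largest multiple of
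$m^{j-1}$ not exceeding $s^*$. This is (\ref{inv}) for $j-1$. After the
last pass, $s=s^*$.
\eop

\subsection{The Complexity of the Skipping Algorithm}

There are at most $k(m-1)$ trials. Each takes $O(\log R)$ steps for the
search and $O(k)$ steps to test the cube. Step 3 makes $m$ lookups, and
Steps 1 and 4 take $O(k)$ steps. Since $R<16m^{k+1}$, we have
$\log R=O(k\log m)$. The total is therefore
\begin{equation}
\label{steps}
O(k^2m\log m)
\end{equation}
steps. Every number in the table is a dyadic rational with
$O(Hk\log m)$ bits. The algorithm only forms short sums and products of
these numbers, small integers and the $c_i$. Hence it is strongly
polynomial.

\subsection{The Complexity of the Problem with Side Constraints}

\begin{thm}
\label{thm:main}
{\rm
Let $k\ge1$, $m\ge2$ and $2\le H\le m^k$. The tables above describe
down-closed polytopes in $\R^{k+1}_+$, their entries have $O(Hk\log m)$
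bits, and they have a greedy rule of $O(k^2m\log m)$ steps.

Suppose a randomized algorithm decides whether the optimal value of
(\ref{hard}) is at least $2$, and is correct with probability at least
$2/3$ on every such table. Then in the worst case it makes more than
$m(H-1)$ lookups.
}
\end{thm}

\pf
The first part has been shown. By Lemma \ref{lem:opt}, the algorithm
determines $\theta$. Suppose it always makes at most $N=m(H-1)$ lookups.
Choose $a_1,\dots,a_N$ and $\theta$ independently and uniformly, and fix
the random choices of the algorithm. It suffices to show that it is then
correct with probability at most $5/8$.

Consider a second run, against a modified oracle, stopped if it attempts
more than $N$ lookups. The modified oracle keeps a counter $u$,
initially $-1$. It answers a lookup $(p,a)$ with the empty list if
$p>u+1$, and truthfully otherwise. Whenever it returns record $u+1$, it
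increases $u$ by one. The records returned so far are thus $0,\dots,u$.
Since each lookup increases $u$ by at most one, $u\le N-1$ throughout.

We claim that, given the history of the second run, the keys
$a_0,\dots,a_{u+1}$ are determined, while $a_{u+2},\dots,a_N$ and
$\theta$ are independent and uniform. This is true at the start. The
answer to any lookup other than $(u+1,a_{u+1})$ is determined by the
history. The answer to that lookup consists of $a_{u+2}$ and of numbers
determined by the earlier keys, and then $u$ increases. This proves the
claim.

It follows that the second run names $\theta$ correctly with probability
at most $1/2$. Furthermore, the two runs coincide unless some lookup
$(p,a)$ of the second run has $p>u+1$ and $a=a_p$. By the claim, each
lookup does so with probability at most $1/R$. Hence the actual run is
correct with probability at most $1/2+N/R\le5/8$.
\eop

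\begin{cor}
\label{cor:main}
{\rm
The following hold for exact solution with probability at least $2/3$.

\noindent (i) For every $n\ge2$ there is a class of tables in dimension
$n$, with a greedy rule of $O(n^2)$ steps, for which optimization under
$n-1$ side constraints $x_i\ge d_i$ requires at least $2^n-1$ lookups.

\noindent (ii) Fix $k$. Over all classes of tables with a greedy rule of
at most $T$ steps, the worst-case number of lookups needed to solve
(\ref{lpside}) is $\Omega((T/\log T)^{k+1})$ and $O(T^{k+1})$, as
$T\to\infty$.
}
\end{cor}

\pf
For (i), take $k=n-1$, $m=2$ and $H=2^k$, so that $m(H-1)=2^n-2$.
For (ii), take $m=\lfloor T/(Ck^2\log T)\rfloor$ and $H=m^k$, where $C$
is the constant in (\ref{steps}). The rule then has at most $T$ steps,
and $m(H-1)\ge m^{k+1}/2$. The upper bound is Theorem \ref{thm:upper}.
\eop

\begin{rem}
{\rm
Smaller values of $H$ show how the effort depends on the length $L$ of
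the numbers. In Theorem \ref{thm:main} we have $L=O(Hk\log m)$, so the
number of lookups is $\Omega(mL/(k\log m))$. For fixed $k$ and $T$ of
order $m\log m$, this is $\Omega(TL/\log^2T)$. Thus the effort can grow
linearly in $L$ until it reaches the bound of parametric search, up to
logarithmic factors.
\hfill$\Box$
}
\end{rem}

\subsection{Connections to the Separation Problem}

The separation problem for a polytope is to decide whether a given point
belongs to it, and if not, to produce a violated valid inequality. As in
\cite{gls,glsbook}, the optimization problem includes recognizing that
the polytope is empty.

\begin{cor}
\label{cor:gls}
{\rm
For every $n\ge2$, each of the following occurs for some class of tables
describing polytopes in $\R^n$, possibly empty in case (b).

\noindent (a) Optimization has a linear algorithm of $O(n^2)$ steps,
while separation requires at least $2^n-1$ lookups.

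\noindent (b) Separation has a linear algorithm of $O(n^2)$ steps, while
optimization requires at least $2^{n+1}-1$ lookups.
}
\end{cor}

\pf
Take $m=2$ and $H=2^k$. For (a), let $k=n-1$. By Lemma \ref{lem:opt},
testing whether $(2,\dots,2)\in\calp$ determines $\theta$.

For (b), let $k=n$, and consider the polytope $\{z:g(z)\le0\}$. We have
$g\ge g_{H-1}\ge-\theta\omega$, with equality at $\xi^{H-1}$. So this
polytope is nonempty if and only if $\theta=1$. To separate $z$, run the
skipping algorithm on $c=(1,z)$, omitting the treatment of negative
components in Steps 1 and 4. Neither Lemma \ref{lem:two} nor the search
for the depth uses the signs of $z$. The algorithm therefore finds an
affine piece of $g$ that attains $g(z)$. If $g(z)>0$, this piece gives a
violated inequality.

In both cases the lower bound is that of Theorem \ref{thm:main}.
\eop

\section{Scheduling a Queue with Feedback}
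\label{sec:queue}

We now return to queues, with all data given explicitly. There is one
server, all service times are exponential with mean one, and service is
preemptive. Jobs of the {\it entry} classes arrive in independent
Poisson streams. On completing service, a job of entry class $i$ becomes
a job of {\it exit} class $l$ with probability $P_{il}$, and otherwise
leaves. Jobs of the exit classes leave after service. This is a special
case of Klimov's model, in its preemptive exponential form.

The system starts empty. A policy is admissible if it is non-idling, if
it depends only on the observed past and on its own randomization, and
if the long-run average $x_i$ of the expected number of class $i$ jobs
exists for every $i$. The scheduling problem with side constraints is to
decide, given $c$, $d$ and a number $c^*$, whether some admissible
policy has
\begin{equation}
\label{qside}
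c\cdot x\le c^*,\qquad x_l\le d_l\quad\mbox{for every exit class } l .
\end{equation}

\begin{thm}
\label{thm:queue}
{\rm
Given a rational $q\times p$ matrix $M$ and a rational vector $\beta$,
one can construct in strongly polynomial time an instance of
(\ref{qside}) that is feasible if and only if
\begin{equation}
\label{boxlp}
My\le\beta\quad\mbox{for some}\ y\in[-1,1]^p .
\end{equation}
The instance has $2p+q$ classes, positive costs, and load at most $1/2$.
}
\end{thm}

\pf
The entry classes are $i^+$ and $i^-$, $i=1,\dots,p$, each with arrival
rate $1/(8p)$. The exit classes are $l=1,\dots,q$. The total arrival
rate is $1/4$, and each job is served at most twice. Define
$$b_j=\frac{j}{8p-j},\qquad
\alpha_i=\frac{b_{2i}-b_{2i-2}}2,\qquad
\gamma_i=\frac{b_{2i}-2b_{2i-1}+b_{2i-2}}2 .$$
Here $\gamma_i>0$, since $b_j$ is strictly convex in $j$. Let
$$\eta=\frac1{2q},\qquad
\epsilon=\frac{\eta\,\min_i\gamma_i}{1+\max_{l,i}|M_{li}|},\qquad
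P_{i^\pm l}=\eta\mp\frac{\epsilon M_{li}}{\gamma_i}.$$
These probabilities lie in $(0,1/q)$, so they define a valid routing.

We first record the conservation laws that we need. Call a set $S$ of
classes {\it closed} if it contains only entry classes, or contains all
of them. The $S$-work is the total service that the jobs now in $S$ will
receive before they leave $S$. For closed $S$, it jumps only at external
arrivals, and it decreases at rate at most one. It is therefore at least
the workload of the corresponding $M/G/1$ queue, with equality when $S$
has priority. Service is memoryless and the policy does not anticipate,
so we obtain
\begin{equation}
\label{cl}
\sum_{i\in S}A^S_ix_i\ge b(S),
\end{equation}
again with equality when $S$ has priority. Here
$A^S_i=1+\sum_{l\in S}P_{il}$ for an entry class, $A^S_l=1$ for an exit
class, and $b(S)$ is the mean $M/G/1$ workload.

By the Pollaczek--Khinchine formula, $b(S)=b_j$ if $S$ consists of $j$
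entry classes. Let $S_i$ consist of the first $i$ pairs of entry
classes, and let $T_l=S_p\cup\{1,\dots,l\}$. An arrival brings two
services within $T_l$ with probability $l\eta$, and one otherwise. Hence
$b(T_l)=(1+2l\eta)/(3-l\eta)$.

Define $c\cdot x$ and $c^*$ as the sums of the two sides of (\ref{cl})
over the sets $S_1,\dots,S_p,T_1,\dots,T_q$. Then $c\cdot x\le c^*$ if
and only if all these inequalities are tight. Finally, let
$$\delta_l=b(T_l)-b(T_{l-1})-\eta/3,\qquad
d_l=\delta_l+2\epsilon\beta_l .$$

Suppose $c\cdot x\le c^*$. The equations for $S_{i-1}$ and $S_i$ give
$x_{i^+}+x_{i^-}=2\alpha_i$. The inequalities for $S_{i-1}\cup\{i^\pm\}$
give $x_{i^\pm}\ge b_{2i-1}-b_{2i-2}=\alpha_i-\gamma_i$. Hence
\begin{equation}
\label{xy}
x_{i^\pm}=\alpha_i\pm\gamma_iy_i\qquad\mbox{for some}\ y\in[-1,1]^p .
\end{equation}
Subtract the equation for $T_{l-1}$ from that for $T_l$. Since
$\sum_i2\alpha_i=b_{2p}=1/3$, we get
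\begin{eqnarray}
x_l&=&b(T_l)-b(T_{l-1})
-\sum_{i=1}^p\left(P_{i^+l}\,x_{i^+}+P_{i^-l}\,x_{i^-}\right)
\nonumber\\
&=&\delta_l+2\epsilon(My)_l .
\label{xl}
\end{eqnarray}
So the side constraints hold if and only if $My\le\beta$. Thus
(\ref{qside}) implies (\ref{boxlp}).

Conversely, let $y$ satisfy (\ref{boxlp}). Give priority to the pairs in
the order $1,\dots,p$, and then to the exit classes in the order
$1,\dots,q$. Within pair $i$, decide at time zero to put $i^-$ first,
with probability $(1+y_i)/2$. In each resulting priority order every
initial segment is closed, so the equalities in (\ref{cl}) determine the
long-run averages. The policy has $c\cdot x=c^*$, and it satisfies
(\ref{xy}) with this $y$. By (\ref{xl}), it meets the side constraints.
\eop

The box in (\ref{boxlp}) is no restriction. By Cramer's rule, a feasible
integer system $My\le\beta$ has a solution with
$$|y_i|\le\prod_l\Bigl(1+|\beta_l|+\sum_j|M_{lj}|\Bigr),$$
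and we may rescale by this number. Hence a strongly polynomial algorithm
for (\ref{qside}) would give one for linear feasibility, which is
Smale's ninth problem \cite{smale} in its rational form. In the other
direction, Bertsimas, Paschalidis and Tsitsiklis \cite{bpt} express
Klimov's problem with side constraints as an LP of polynomial size.

\begin{rem}
{\rm
The policy in the proof has the form proposed in \cite{luyao}: priority
across groups, and randomization within each group. Here the groups are
known in advance and contain at most two classes. Once there is
feedback, the choice of the probabilities alone is a general linear
program.
\hfill$\Box$
}
\end{rem}

\begin{rem}
{\rm
Theorem \ref{thm:main} does not bear on LP's given by an explicit
matrix, and Theorem \ref{thm:queue} is a reduction, not a lower bound.
Between the two lies the case of an extended polymatroid given by an
oracle for $(A^S,b(S))$. We do not know whether polynomially many
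lookups suffice there. Theorem \ref{thm:main} shows that a positive
answer would have to use more about these polytopes than the existence
and the linearity of their greedy algorithm.
\hfill$\Box$
}
\end{rem}

\begin{thebibliography}{99}

\bibitem{bnm}
D. Bertsimas and J. Ni\~no-Mora, Conservation laws, extended
polymatroids and multiarmed bandit problems; a polyhedral approach to
indexable systems. {\it Math. Oper. Res.} 21 (1996), 257--306.

\bibitem{bpt}
D. Bertsimas, I. Paschalidis and J. Tsitsiklis, Branching bandits and
Klimov's problem: achievable region and side constraints.
{\it IEEE Trans. Automat. Control} 40 (1995), 2063--2075.

\bibitem{bpr}
N. Bitansky, O. Paneth and A. Rosen, On the cryptographic hardness of
finding a Nash equilibrium. {\it Proc. FOCS}, 2015.

\bibitem{cgjs}
D. Chakrabarty, A. Graur, H. Jiang and A. Sidford, Improved lower bounds
for submodular function minimization. {\it Proc. FOCS}, 2022;
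arXiv:2207.04342.

\bibitem{chan}
T. M. Chan, Geometric applications of a randomized optimization
technique. {\it Discrete Comput. Geom.} 22 (1999), 547--567.

\bibitem{cm}
E. Cohen and N. Megiddo, Maximizing concave functions in fixed
dimension. In {\it Complexity in Numerical Optimization}, World
Scientific, 1993.

\bibitem{dvz}
D. Dadush, L. V\'egh and G. Zambelli, On finding exact solutions of
linear programs in the oracle model. {\it Proc. SODA}, 2022.

\bibitem{edmonds}
J. Edmonds, Submodular functions, matroids, and certain polyhedra. In
{\it Combinatorial Structures and Their Applications}, Gordon and
Breach, 1970, 69--87.

\bibitem{ft}
A. Frank and \'E. Tardos, An application of simultaneous Diophantine
approximation in combinatorial optimization. {\it Combinatorica} 7
(1987), 49--65.

\bibitem{gls}
M. Gr\"otschel, L. Lov\'asz and A. Schrijver, The ellipsoid method and
its consequences in combinatorial optimization. {\it Combinatorica} 1
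(1981), 169--197.

\bibitem{glsbook}
M. Gr\"otschel, L. Lov\'asz and A. Schrijver, {\it Geometric Algorithms
and Combinatorial Optimization}. Springer, 1988.

\bibitem{iff}
S. Iwata, L. Fleischer and S. Fujishige, A combinatorial strongly
polynomial algorithm for minimizing submodular functions. {\it J. ACM}
48 (2001), 761--777.

\bibitem{klimov}
G. P. Klimov, Time-sharing service systems I. {\it Theory Probab. Appl.}
19 (1974), 532--551.

\bibitem{luyao}
Y. Lu and D. D. Yao, Linear optimization over a polymatroid with side
constraints -- scheduling queues and minimizing submodular functions.
arXiv:0804.1603, 2008.

\bibitem{meg79}
N. Megiddo, Combinatorial optimization with rational objective
functions. {\it Math. Oper. Res.} 4 (1979), 414--424.

\bibitem{meg83}
N. Megiddo, Applying parallel computation algorithms in the design of
serial algorithms. {\it J. ACM} 30 (1983), 852--865.

\bibitem{ny}
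A. Nemirovski and D. Yudin, {\it Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.

\bibitem{npt}
C. H. Norton, S. Plotkin and \'E. Tardos, Using separation algorithms in
fixed dimension. {\it J. Algorithms} 13 (1992), 79--98.

\bibitem{pugh}
W. Pugh, Skip lists: a probabilistic alternative to balanced trees.
{\it Comm. ACM} 33 (1990), 668--676.

\bibitem{schrijver}
A. Schrijver, A combinatorial algorithm minimizing submodular functions
in strongly polynomial time. {\it J. Combin. Theory Ser. B} 80 (2000),
346--355.

\bibitem{sy}
J. G. Shanthikumar and D. D. Yao, Multiclass queueing systems:
polymatroidal structure and optimal scheduling control. {\it Oper. Res.}
40 (1992), S293--S299.

\bibitem{smale}
S. Smale, Mathematical problems for the next century.
{\it Math. Intelligencer} 20 (1998), 7--15.

\bibitem{tw}
J. F. Traub and H. Wo\'zniakowski, Complexity of linear programming.
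{\it Oper. Res. Lett.} 1 (1982), 59--62.

\end{thebibliography}

\end{document}
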